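# Sharp Bounds on the Loss from Threshold Thinning and Harvesting in Stochastic Forest Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the forest model of Helmes and Stockbridge, a stand grows as a one-dimensional diffusion, is thinned once and is then harvested. The payoffs are non-decreasing, and non-positive at the starting sizes. Their Wicksell and Faustmann formulas give the value of the best rule that acts at upper thresholds. We show that under their hypotheses such rules need not be optimal, and we determine the worst-case factor by which they can be improved. For a single cycle the factor is computed for every regular growth model. It lies strictly between 1 and 2, and 2 is the best universal constant. For on-going rotation the factor is infinite in every such model. To obtain a finite bound, let $q_y$ be the discounted fraction of time that an unmanaged dense ($y=1$) or thinned ($y=2$) stand spends below its largest starting size, and let $d_y$ be its expected discount factor on reaching a break-even size. When $q_y+d_y<1$ for both stages, the best possible factor in terms of these four numbers is
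$$1+\max\left\{\frac{q_1+d_1q_2}{1-q_1-d_1},\ \frac{q_1+q_2}{1-q_2-d_2}\right\}.$$
The constant 2 and this factor remain sharp for affine payoffs.

**Keywords.** stochastic forest models, forest rotation, Wicksell, Faustmann, thinning, threshold rules, sharp constants.

## 1 Introduction

Let a forest stand evolve between interventions according to
$$dX(t)=\mu(X(t),Y(t))\,dt+\sigma(X(t),Y(t))\,dW(t),\qquad X(0)=x_{new}>0, \tag{1.1}$$
where $Y=1$ before thinning and $Y=2$ afterwards. Thinning at time $\theta$ pays $g_1(X(\theta-))$ and replaces the size by an independent draw from a distribution $\pi$ on $[x_{min},x_{max}]\subset(0,\infty)$. Harvesting at time $\eta\ge\theta$ pays $g_2(X(\eta-))$. With discount rate $\alpha>0$, one cycle has mean reward and mean discount factor
$$R=E\left[e^{-\alpha\theta}g_1(X(\theta-))+e^{-\alpha\eta}g_2(X(\eta-))\right],\qquad \Delta=E\left[e^{-\alpha\eta}\right]. \tag{1.2}$$
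A minus sign denotes the size just before the intervention, and terms with an infinite time are zero. The Wicksell value $V^w$ is the supremum of $R$. The Faustmann value $V^f$ is the supremum of the total reward when each harvest restarts the stand at $x_{new}$.

This model is due to Helmes and Stockbridge [10]. Call a rule a *threshold rule* if it thins on reaching a level $u\ge x_{new}$ and harvests on reaching a level $v\ge x_{max}$. Let $T^w$ and $T^f$ be the best values of such rules. Theorems 2.3, 2.6 and 3.1 of [10] compute these values and assert that $V^w=T^w$ and $V^f=T^f$.

The computations are correct, but the equalities need further hypotheses. A stand that has fallen behind may be worth thinning or clearing at a loss, because this brings the next stage forward. In the proof of Theorem 2.3 of [10], nothing confines the thinning measure to $[x_{new},\infty)$. In the proof of Theorem 3.1 of [10], the shifted payoff $g_2+V^f$ need not satisfy the sign condition imposed on $g_2$. Example 2.5 below contradicts both equalities.

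Our aim is to find how large the ratios $V/T$ can be. Theorem 2.2 gives the exact worst case of $V^w/T^w$ in each growth model. Proposition 3.1 shows that $V^f/T^f$ is unbounded in each growth model. The main result, Theorem 3.2, gives the best possible bound on $V^f/T^f$ in terms of two numbers for each stage, neither of which requires solving a control problem.

Stochastic rotation without thinning was studied by Miller and Voltaire [12], Willassen [14] and Sødal [13]. For a given payoff, optimal rules can be found by the methods of Beibel and Lerche [2], Dayanik and Karatzas [6] and Helmes and Stockbridge [9] for stopping, and of Egami [7] for impulse control. Arkin and Slastnikov [1] and Klimmek [11] give necessary and sufficient conditions for a threshold to be optimal in a single stopping problem.

It is known that a monotone payoff can require two-sided stopping. Guo and Shepp [8] treat the payoff $\max(\ell,x)$ for geometric Brownian motion, and our extremal Wicksell payoff is its analogue. The constant 2 parallels the classical comparison of a quasi-concave function with its least concave majorant [4, Ch. 2, §5]. We are not aware of earlier sharp bounds on what threshold rules lose in either forestry problem, with or without thinning.

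Section 2 derives the basic inequality and treats a single cycle. Section 3 treats rotation. It ends with a criterion for the formulas of [10] to be exact, which the numerical examples of that paper satisfy. Appendix A constructs the extremal growth models.

### 1.1 Detailed Formulation

For $y=1,2$, let $X_y$ be the diffusion (1.1) with $Y\equiv y$. The coefficients are continuous and $\sigma>0$ on $(0,\infty)$, so $X_y$ is regular. The boundary $\infty$ is natural. The boundary $0$ is natural, entrance or exit, and is absorbing in the last case. A *growth model* consists of these two diffusions together with $\alpha$, $x_{new}$ and $\pi$. Put
$$x_1=x_{new},\qquad \pi_1=\delta_{x_{new}},\qquad x_2=x_{max},\qquad \pi_2=\pi .$$

Conditionally on the past, a stage of type $y$ is a copy of $X_y$ with initial law $\pi_y$. Its duration is a stopping time of any filtration for which this copy is strong Markov. The reward of a rotation policy is the upper limit of the expected rewards of its first $n$ cycles. This equals the expectation of the infinite sum whenever the total discounted gains or losses are integrable.

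Let $\tau_b$ be the hitting time of $b$. Let $\psi_y$ and $\varphi_y$ be the increasing and decreasing fundamental solutions of $\frac12\sigma^2f''+\mu f'=\alpha f$ in regime $y$. We use the following facts from [5, II.1]. Both functions are $C^2$ and $\alpha$-excessive, $\psi_y'>0$, $\psi_y(\infty)=\infty$, and
$$E_x\left[e^{-\alpha\tau_b}\right]=\frac{\psi_y(x)}{\psi_y(b)},\qquad E_x\left[e^{-\alpha\tau_a}\right]=\frac{\varphi_y(x)}{\varphi_y(a)},\qquad 0<a\le x\le b. \tag{1.3}$$
We normalize so that $\int\psi_y\,d\pi_y=1$ and $\varphi_1(x_1)=1$. Thus $\psi_1(x_1)=1\le\psi_2(x_2)$.

For $0<a<x_1<b$, define the exit weights of the first stage by $w_-=E[e^{-\alpha\tau_a};\tau_a<\tau_b]$ and $w_+=E[e^{-\alpha\tau_b};\tau_b<\tau_a]$. Optional sampling gives
$$w_-\psi_1(a)+w_+\psi_1(b)=1,\qquad w_-\varphi_1(a)+w_+\varphi_1(b)=1. \tag{1.4}$$

Payoffs are *admissible* if they satisfy the hypotheses of [10], which are as follows.

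**Condition 1.1**

(a) $g_1$ and $g_2$ are continuous and non-decreasing on $[0,\infty)$;

(b) $g_1(x_1)<0$ and $g_2(x_2)\le0$;

(c) for some $\bar x$, $g_2(\bar x)>0$ and $g_1(\bar x)+\psi_2(x_{min})g_2(\bar x)/\psi_2(\bar x)>0$;

(d) $g_y(x)/\psi_y(x)\to0$ as $x\to\infty$, for $y=1,2$.

Parts (c) and (d) hold automatically for bounded payoffs that are positive for large $x$. With $F=[x_1,\infty)\times[x_2,\infty)$, the threshold values are
$$T^w=\sup_{(u,v)\in F}\frac{g_1(u)\psi_2(v)+g_2(v)}{\psi_1(u)\psi_2(v)},\qquad T^f=\sup_{(u,v)\in F}\frac{g_1(u)\psi_2(v)+g_2(v)}{\psi_1(u)\psi_2(v)-1}. \tag{1.5}$$
These are (2.9) and (3.1) of [10]. The second denominator can vanish only at $(x_1,x_2)$, where the ratio is then read as $-\infty$. The numerator is negative near that corner, so both values are finite by (d). They are positive by (c).

The next two lemmas treat both problems at once. For $t>0$, put $\rho=0$ in the Wicksell problem and $\rho=t$ in the Faustmann problem, and drop the superscripts on $T$ and $V$.

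**Lemma 1.2** *One has $T\le t$ if and only if there is a constant $C>0$ such that*
$$g_1+C\le t\psi_1\ \text{ on }[x_1,\infty),\qquad g_2+\rho\le C\psi_2\ \text{ on }[x_2,\infty). \tag{1.6}$$
*One may take $C=\sup_{v\ge x_2}(g_2(v)+\rho)/\psi_2(v)$.*

*Proof.* Clearing denominators in (1.5) shows that $T\le t$ is equivalent to $g_1(u)+(g_2(v)+\rho)/\psi_2(v)\le t\psi_1(u)$ on $F$. □

Define the monotone, sublinear functionals
$$S_yf=\sup_\tau E_{\pi_y}\left[e^{-\alpha\tau}f(X_y(\tau))\right].$$
Excessivity gives $S_y1\le1$, $S_y\psi_y\le1$ and $S_1\varphi_1\le1$.

**Lemma 1.3** *(a) If $S_2(g_2+\rho)\le U$ and $S_1(g_1+U)\le t$ for some constant $U$, then $V\le t$.*

*(b) A cycle whose realized payoffs are bounded and which has $\Delta<1$ gives $V^f\ge R/(1-\Delta)$.*

*Proof.* Conditioning on the past at the thinning time gives $R+\Delta\rho\le t$ for every cycle. This proves (a) for the Wicksell problem. For $\rho=t$, apply this inequality conditionally to each cycle in turn. The expected reward of $n$ cycles plus $tE[e^{-\alpha\eta_n}]$, where $\eta_n$ is the $n$th harvest time, is then at most $t$. For (b), repeat the cycle independently. □

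## 2 Wicksell Single-Cycle Problem

### 2.1 An Additional Test Function

The auxiliary linear program of [10] tests stopping distributions against $\psi_1$ and $\psi_2$ only. We add one test function for each stage, which detects declines. Set
$$q_y=\alpha\int_0^\infty e^{-\alpha s}P_{\pi_y}(X_y(s)\le x_y)\,ds,\qquad p_y=1-q_y. \tag{2.1}$$
Regularity implies $0<q_y<1$. We call $q_y$ the *decline probability* of stage $y$.

**Lemma 2.1** *One has $p_y\psi_y(x_y)\le1$. Moreover, for all constants $a,b\ge0$,*
$$S_y(a\vee b\psi_y)\le\max\{a,\ b+q_ya\}. \tag{2.2}$$

*Proof.* Let $H(x)=\alpha\int_0^\infty e^{-\alpha s}P_x(X_y(s)>x_y)\,ds$. Both $H$ and $1-H$ are $\alpha$-potentials of nonnegative functions, so both are $\alpha$-excessive.

For $x\le x_y$, the strong Markov property at $\tau_{x_y}$ gives $H(x)=H(x_y)\psi_y(x)/\psi_y(x_y)$. Integrating against $\pi_y$ yields
$$p_y\psi_y(x_y)=H(x_y)\le1. \tag{2.3}$$
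For $x>x_y$, excessivity and (1.3) give $H(x_y)\ge H(x)\psi_y(x_y)/\psi_y(x)$. Hence $H\le p_y\psi_y$ everywhere, and
$$S_y(1-p_y\psi_y)^+\le S_y(1-H)\le\int(1-H)\,d\pi_y=q_y .$$
Finally,
$$a\vee b\psi_y\le a(1-p_y\psi_y)^++\max\{p_ya,b\}\,\psi_y .$$
Applying $S_y$ gives the bound $q_ya+\max\{p_ya,b\}$, which is (2.2). □

The decline probabilities are explicit. The Green function representation shows that $H$ is $C^1$. Below $x_y$ it is a multiple of $\psi_y$, and above $x_y$ the function $1-H$ is a multiple of $\varphi_y$. Matching derivatives and using (2.3), we obtain
$$p_y=\frac1{\psi_y(x_y)}\cdot\frac{-\varphi_y'/\varphi_y}{\psi_y'/\psi_y-\varphi_y'/\varphi_y}(x_y). \tag{2.4}$$

### 2.2 The Exact Factor

Define
$$B=\sup_{0<a<x_1}\frac{1-\psi_1(a)}{\varphi_1(a)}=\sup_{0<a<x_1}E_{x_1}\left[e^{-\alpha\tau_a}\right]\left(1-E_a\left[e^{-\alpha\tau_{x_1}}\right]\right).$$
This number is large when the dense stand can fall quickly to a level from which it recovers slowly.

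**Theorem 2.2** *(a) In every growth model $0<B\le q_1$, and the supremum of $V^w/T^w$ over admissible payoffs equals $1+B$.*

*(b) For $\bar q\in(0,1)$, the supremum of $V^w/T^w$ over growth models with $q_1\le\bar q$ and admissible payoffs equals $1+\bar q$. In particular $V^w<2T^w$ always holds, and 2 cannot be lowered.*

*Proof.* Scale the payoffs so that $T^w=1$, and take $C$ from Lemma 1.2 with $t=1$. Since $g_2\le0$ below $x_2$, we have $g_2\le C\psi_2$ everywhere, so $S_2g_2\le C$. Monotonicity of $g_1$ gives
$$g_1+C\le1\vee\psi_1=\psi_1+(1-\psi_1)^+\le\psi_1+B\varphi_1 .$$
Lemma 1.3 now yields $V^w\le1+B$.

For the reverse inequality, let $g_2$ be bounded, continuous, non-decreasing and zero on $[0,x_2]$, scaled so that $\max g_2/\psi_2=2$. Let $v$ be a maximizer. Choose $K$ with $\psi_1(K)>2$ and put
$$g_1(x)=\psi_1((x\vee x_1)\wedge K)-2 .$$
These payoffs are admissible and $T^w=1$. Thin on leaving $(a,K)$, where $0<a<x_1$, and harvest at $v$. By (1.4) this rule earns
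$$E\left[e^{-\alpha\theta}(1\vee\psi_1)(X(\theta-))\right]=1+(1-\psi_1(a))\,w_- .$$
As $K\to\infty$, $w_-\to1/\varphi_1(a)$. Optimizing over $a$ shows that the supremum is $1+B$.

The same computation and (2.2) give $1+B\le S_1(1\vee\psi_1)\le1+q_1$. Also $B>0$, because $\psi_1$ is strictly increasing. This proves (a).

For (b), fix $q<\bar q$. Lemma A.1 provides models in which both $B$ and the first decline probability tend to $q$. Now let $q\uparrow\bar q$. □

**Remark 2.3** No multiplicative bound survives a second thinning, however small the noise. Take payoffs with $T^w=1$ and $V^w\ge1+B/2$. Precede the cycle by a further thinning that has constant payoff $-(1-\varepsilon)$ and leads to the state $(x_{new},1)$. The best threshold rule then earns $\varepsilon$, whereas the optimal value exceeds $B/2$.

### 2.3 Examples

**Example 2.4** Let $X_1$ be geometric Brownian motion with drift $\bar\mu x$ and volatility $\bar\sigma x$. Let $\lambda_-<0<\lambda_+$ be the roots of $\frac12\bar\sigma^2\lambda(\lambda-1)+\bar\mu\lambda=\alpha$, and put $\kappa=-\lambda_-/\lambda_+$. Then $\varphi_1=\psi_1^{-\kappa}$, so the worst-case factor is
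$$1+\max_{0<s<1}(1-s)s^\kappa=1+\frac{\kappa^\kappa}{(1+\kappa)^{1+\kappa}} .$$
If $2\bar\mu\ge\bar\sigma^2$, then $\kappa\ge1$ and the factor is at most $5/4$, with equality when $2\bar\mu=\bar\sigma^2$. The factor tends to 2 as $\bar\sigma\to\infty$.

**Example 2.5** Use geometric Brownian motion with $\bar\mu=\alpha$ and $\bar\sigma^2=2\alpha$ in both regimes, and let $x_{new}=1$ and $\pi=\delta_1$. Then $\psi_y(x)=x$ and $\varphi_y(x)=1/x$. By (1.4), both exit weights of $(1/2,2)$ equal $2/5$. Take the admissible payoffs
$$g_1(x)=((x\vee1)\wedge2)-2,\qquad g_2(x)=4((x\vee1)\wedge2)-4 .$$
Here $T^w=1$ and $T^f=2$. Both values are attained at $(u,v)=(1,2)$, and (1.6) holds with $C=2$ and $C=3$ respectively.

Thinning on leaving $(1/2,2)$ and harvesting at 2 gives $V^w\ge6/5$. Thinning at once and harvesting on leaving $(1/2,2)$ gives $R=3/5$ and $\Delta=4/5$, so $V^f\ge3$.

## 3 Faustmann Rotation Problem

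### 3.1 Unboundedness under Condition 1.1

Under rotation a poor stand can be replaced again and again, and Condition 1.1 does not limit the resulting gain.

**Proposition 3.1** *In every growth model, the supremum of $V^f/T^f$ over admissible payoffs is infinite.*

*Proof.* For small $\varepsilon>0$, define $a<x_1<b$ by $\psi_1(a)=1-\varepsilon$ and $\psi_1(b)=1+\varepsilon$. Put
$$g_1(x)=\psi_1((x\vee x_1)\wedge b)-1-\varepsilon^2,\qquad g_2(x)=\frac{\psi_2((x\vee x_2)\wedge(x_2+1))}{\psi_2(x_2)}-1 .$$
These payoffs are admissible. They satisfy (1.6) with $t=\rho=1$ and $C=1/\psi_2(x_2)\le1$, so $T^f\le1$.

Thin on leaving $(a,b)$ and harvest immediately afterwards. Then $R=\varepsilon w_+-\varepsilon^2$, and (1.4) gives $0<1-\Delta=\varepsilon(w_+-w_-)$. Hence
$$V^f\ge\frac{w_+-\varepsilon}{w_+-w_-}.$$
The scale function and $\psi_1$ have positive derivatives at $x_1$, so both undiscounted exit probabilities tend to $1/2$ as $\varepsilon\to0$. Since $w_-+w_+=\Delta\to1$, both weights also tend to $1/2$. The lower bound therefore diverges. □

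### 3.2 A Bound in Terms of Break-Even Levels

The preceding construction takes a profit after an arbitrarily small amount of growth. To measure how much growth is needed, call $m_y\ge x_y$ a *break-even level* if $g_y(m_y)\le0$, and set
$$d_y=E_{\pi_y}\left[e^{-\alpha\tau_{m_y}}\right]=1/\psi_y(m_y).$$
The best choice of $m_y$ is the largest one. When $q_y+d_y<1$ for $y=1,2$, define
$$\Lambda(q,d)=1+\max\left\{\frac{q_1+d_1q_2}{1-q_1-d_1},\ \frac{q_1+q_2}{1-q_2-d_2}\right\}, \tag{3.1}$$
and put $\Lambda(q,d)=\infty$ otherwise. This function is non-decreasing in all four arguments.

**Theorem 3.2** *(a) For every growth model, all admissible payoffs and all break-even levels,*
$$T^f\le V^f\le\Lambda(q,d)\,T^f .$$

*(b) Let $\bar q_1,\bar q_2,\bar d_1,\bar d_2\in(0,1)$. The supremum of $V^f/T^f$ over all such data with $q_y\le\bar q_y$ and $d_y\le\bar d_y$ equals $\Lambda(\bar q,\bar d)$, whether finite or infinite. It is approached by models in which both regimes follow the same diffusion, with smooth coefficients, positive drift and natural boundaries.*

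*Proof of (a).* Only the upper bound needs proof, and we may assume $\Lambda<\infty$. Scale the payoffs so that $T^f=1$, and write $\Lambda=1+D$. By (3.1),
$$q_1+d_1q_2+(q_1+d_1)D\le D,\qquad q_1+q_2+(q_2+d_2)D\le D. \tag{3.2}$$
Take $C>0$ from Lemma 1.2 with $t=\rho=1$, and define
$$s=\min\{1,C/p_2\},\qquad U=\max\{D+s,\ C+d_2D+q_2(D+s)\}.$$
By Lemma 1.3, it suffices to prove that $S_2(g_2+\Lambda)\le U$ and $S_1(g_1+U)\le\Lambda$.

*The thinned stand.* For $x\le m_2$ we have $g_2(x)+1\le1$. Monotonicity, (1.6) and (2.3) also give
$$g_2(x)+1\le C\psi_2(x\vee x_2)\le(C/p_2)\,(1\vee p_2\psi_2(x)).$$
Therefore $g_2+\Lambda\le(D+s)(1\vee p_2\psi_2)$ on $[0,m_2]$. On $[m_2,\infty)$ we have $d_2\psi_2\ge1$, so $g_2+\Lambda\le(C+d_2D)\psi_2$ there. Apply (2.2) with $a=D+s$ and $b=\max\{p_2a,\ C+d_2D\}$. The result is $S_2(g_2+\Lambda)\le U$.

*The dense stand.* Put $G=U-C$, which is nonnegative. There are two cases, according to which term defines $U$.

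Suppose first that $U=C+d_2D+q_2(D+s)$. Then $G\le q_2+(q_2+d_2)D$. Monotonicity and (1.6) give $g_1+U\le(1\vee\psi_1)+G$ everywhere. By (2.2) and the second inequality in (3.2),
$$S_1(g_1+U)\le1+q_1+q_2+(q_2+d_2)D\le\Lambda .$$

Suppose next that $U=D+s$. Then $U\le\Lambda$. Since $C\ge p_2s$, we also have $G\le D+q_2s\le D+q_2$. On $[0,m_1]$ we have $g_1+U\le U$. On $[m_1,\infty)$ we have $g_1+U\le\psi_1+G\le(1+d_1G)\psi_1$. Thus (2.2) gives
$$S_1(g_1+U)\le\max\{U,\ 1+d_1G+q_1U\}\le\max\{\Lambda,\ 1+d_1(D+q_2)+q_1(1+D)\}.$$
By the first inequality in (3.2), the right-hand side equals $\Lambda$. □

### 3.3 Sharpness of the Bound

The two terms in (3.1) correspond to two ways of earning the profit, at thinning and at harvest.

*Proof of Theorem 3.2(b).* Part (a) and the monotonicity of $\Lambda$ give the upper bound.

For the lower bound, fix positive numbers $q_y<\bar q_y$ and $d_y<\bar d_y$ with $q_y+d_y<1$, and put $p_y=1-q_y$. The supremum of $\Lambda(q,d)$ over such choices is $\Lambda(\bar q,\bar d)$, also when the latter is infinite. Take the models and levels $m_y$ of Lemma A.1, indexed by $\beta\downarrow0$. Their parameters converge to $(q,d)$, so they satisfy the required constraints for small $\beta$. It remains to choose payoffs that achieve each term of (3.1) in the limit.

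Let $\chi_y$ be the continuous function that equals 0 on $[0,m_y]$, equals 1 on $[2m_y,\infty)$ and is linear in between. Both constructions use
$$g_2=(C\psi_2(m_2)-1)\,\chi_2$$
for some $C\ge1/\psi_2(x_2)$. Since $m_2>x_2$, the coefficient is positive. Moreover $g_2(m_2)=0$, and $g_2+1\le C\psi_2$ on $[x_2,\infty)$.

*Profit at thinning.* Let $C=1/\psi_2(x_2)$, so that $C\le1$ and $C\to p_2$. Put
$$g_1=(\psi_1(m_1)-C)\,\chi_1-\beta .$$
For small $\beta$ the payoffs are admissible, $g_1(m_1)<0$, and $g_1+C\le\psi_1$ on $[x_1,\infty)$. Hence $T^f\le1$ by Lemma 1.2.

Thin on leaving $(\beta,2m_1)$ and harvest immediately, at zero payoff. The exit weights tend to $q_1$ and $d_1$. Thus $R\to d_1(1/d_1-p_2)$ and $\Delta\to q_1+d_1$. Lemma 1.3(b) gives
$$\liminf_{\beta\downarrow0}\frac{V^f}{T^f}\ge\frac{1-d_1p_2}{1-q_1-d_1}=1+\frac{q_1+d_1q_2}{1-q_1-d_1}.$$

*Profit at harvest.* Let $C=2/d_1$ and put
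$$g_1(x)=\min\{\psi_1(x\vee x_1),\ C+1\}-C .$$
Since $\psi_1(m_1)\to1/d_1<C$, we have $g_1(m_1)<0$ for small $\beta$. The payoffs are again admissible, and again $T^f\le1$.

Thin on leaving $(\beta,1/\beta)$. The exit weights tend to $q_1$ and $p_1$, so $E[e^{-\alpha\theta}]\to1$. The mean discounted thinning payoff tends to
$$q_1(1-C)+p_1(1/p_1-C)=1+q_1-C .$$

After thinning, the size is $\beta$ with probability $q_2$ and $1/\beta$ with probability $p_2$. In the first case harvest at once, at zero payoff. In the second case harvest at $2m_2$. This second branch has discounted weight $p_2\psi_2(1/\beta)/\psi_2(2m_2)\to d_2$, and its payoff tends to $C/d_2-1$. Therefore
$$R\to(1+q_1-C)+(C-d_2),\qquad \Delta\to q_2+d_2,$$
and
$$\liminf_{\beta\downarrow0}\frac{V^f}{T^f}\ge\frac{1+q_1-d_2}{1-q_2-d_2}=1+\frac{q_1+q_2}{1-q_2-d_2}.\qquad\square$$

The flat pieces in these payoffs are not essential.

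**Corollary 3.3** *The suprema in Theorems 2.2(b) and 3.2(b) are unchanged if the payoffs are restricted to the form $g_y(x)=x-c_y$ with $c_y>0$, the growth model still being free to vary.*

*Proof.* Each example above has bounded payoffs satisfying (1.6) with $t=1$. Choose smooth non-decreasing functions $\tilde g_y$ with $g_y-2\varepsilon\le\tilde g_y\le g_y-\varepsilon$, and set $\hat g_y=\tilde g_y+\varepsilon'\sqrt{\psi_y}$ with $0<\varepsilon'\le1$.

Then $\hat g_y\le g_y$ wherever $\psi_y\le(\varepsilon/\varepsilon')^2$. For small $\varepsilon'$ this region contains $[0,x_y]$, and also $[0,m_y]$ in the rotation problem. Outside it, (1.6) holds for $\hat g_y$ because $\psi_y$ is large and $\hat g_y\le\sup g_y+\sqrt{\psi_y}$. So the new payoffs are admissible, keep the break-even levels and have $T\le1$. For the rules used above, $R$ falls by at most $4\varepsilon$ and $\Delta$ is unchanged.

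Now use $\hat g_y(X)-\hat g_y(0)$ as the state variable in regime $y$. This is an increasing $C^2$ diffeomorphism of $(0,\infty)$. It preserves the boundary types and the quantities $V$, $T$, $q_y$ and $d_y$, and it gives the payoffs the required form. Let $\varepsilon\downarrow0$. □

**Remark 3.4** The argument also covers rotation without thinning. Consider one regime and one continuous non-decreasing payoff $g=o(\psi)$ that is negative at $x_{new}$ and positive somewhere. The threshold value of [13, 14] is $T=\sup_{u>x_{new}}g(u)/(\psi(u)-1)$. If $q+d<1$, then
$$V\le\frac{1-d}{1-q-d}\,T .$$
To see this, take $T=1$ and $D=q/(1-q-d)$. Then $g+1+D\le(1+D)\vee(1+dD)\psi$, and (2.2) gives $S(g+1+D)\le1+D$. Iterating as in Lemma 1.3 proves the bound. The first stage of the first construction, with $C=1$, shows that the constant is sharp.

### 3.4 Exactness of the Threshold Formulas

The standard majorant argument (compare [2, 6]) supplies the hypothesis missing from [10].

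**Proposition 3.5** *Let the payoffs be admissible. Let $(T,\rho)$ be $(T^w,0)$ or $(T^f,T^f)$, and let $C=\sup_{v\ge x_2}(g_2(v)+\rho)/\psi_2(v)$. If*
$$g_1+C\le T\psi_1\ \text{ on }(0,x_1),\qquad g_2+\rho\le C\psi_2\ \text{ on }(0,x_2), \tag{3.3}$$
*then $V=T$. If the relevant supremum in (1.5) is attained at a point with $u^*>x_1$ and $v^*>x_2$, then (3.3) is also necessary.*

*Proof.* Under (3.3), the inequalities (1.6) with $t=T$ hold everywhere. Lemma 1.3 then applies with $U=C$.

For the converse, note that (1.6) holds with equality at $u^*$ and $v^*$. Suppose the inequality in (3.3) for stage $y$ fails at a point $a$. Modify the threshold rule by also ending stage $y$ on hitting $a$. This happens before the upper level is reached with positive probability. The stopped process is bounded, so $E[e^{-\alpha\tau}\psi_y(X_y(\tau))]=1$ still holds. Consequently $R+\Delta\rho>T$. Since $\Delta<1$, it follows that $V>T$ in either problem. □

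In particular, suppose that $\psi_2(0+)=0$, as for geometric Brownian motion, and that the maximizer is interior. Then the Faustmann formula fails whenever the land value $T^f$ exceeds the cost $-g_2(0)$ of replanting an empty stand.

**Example 3.6** The mean-reverting examples in Tables 1 and 2 of [10] satisfy (3.3), given the maximizers and values reported there.

In those examples $g_1$ is affine, and $\psi_1$ is a Kummer series with positive coefficients and hence convex. The convex function $T\psi_1-g_1-C$ has a local minimum of zero at $u^*>x_1$, so it is nonnegative everywhere.

The second inequality in (3.3) is automatic when $\rho=0$. In Table 2 one has $x_2\le25$, $\rho<6.3$, $g_2(25)<-1.8$ and $g_2(60)>58$. Also $\psi_2$ is proportional to $M(v)={}_1F_1(3.6;\,200/3;\,5v/9)$. Termwise comparison gives $1\le M(v)\le(1-v/120)^{-3.6}$ for $0\le v<120$, so $M(60)<12.2$. For $v\le25$ it follows that
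$$\frac{g_2(v)+\rho}{M(v)}\le4.5<\frac{58}{12.2}<\frac{g_2(60)+\rho}{M(60)} .$$
The tabulated rules are therefore optimal.

## 4 Concluding Remarks

Under Condition 1.1, the best threshold rule earns more than half of the optimal single-cycle value, and no larger universal fraction is possible. Under rotation there is no universal fraction, and the exact guarantee in terms of the decline probabilities and break-even discount factors is $1/\Lambda(q,d)$. When both stages have the same parameters, with $q+d<1$, this guarantee is $(1-q-d)/(1+q-d)$. It is close to one when the decline probability is small compared with $1-d$.

Lemma 2.1 does not require continuous downward movement. Its proof applies to any strong Markov growth process without upward jumps for which the first identity in (1.3) holds with a continuous, strictly increasing, $\alpha$-excessive $\psi_y$. The bounds $V^w\le(1+q_1)T^w$ and $V^f\le\Lambda(q,d)T^f$ therefore extend to models of this kind, which can include sudden losses from fire or pests.

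## Appendix A The Extremal Growth Models

For $\beta\in(0,1)$, let $\bar\sigma^2=2\alpha/(\beta(1+\beta))$, and let both regimes follow
$$dX(t)=\frac{\bar\sigma^2X(t)^2}{1+X(t)}\,dt+\bar\sigma X(t)\,dW(t). \tag{A.1}$$
The process $\log X$ has constant volatility and the bounded drift $\frac12\bar\sigma^2\tanh(\frac12\log X)$, a form familiar from Beneš [3]. Both boundaries are therefore natural. Informally, for small $\beta$ the stand quickly either fails or becomes established.

The generator can be written as $f\mapsto\frac12\bar\sigma^2x^2((1+x)f)''/(1+x)$. Hence the fundamental solutions, before normalization, are
$$\psi(x)=\frac{x^{1+\beta}}{1+x},\qquad \varphi(x)=\frac{x^{-\beta}}{1+x}. \tag{A.2}$$

Fix positive numbers $q_y,d_y$ with $q_y+d_y<1$. Put $p_y=1-q_y$ and
$$x_{new}=p_1/q_1,\qquad \pi=q_2\delta_\beta+p_2\delta_{1/\beta},\qquad m_y=(p_y/d_y)^{1/\beta},$$
with $x_{min}=\beta$ and $x_{max}=1/\beta$. Since $p_y>d_y$, we have $\beta<x_{new}<1/\beta<m_y$ for small $\beta$.

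**Lemma A.1** *As $\beta\downarrow0$:*

*(a) $\psi_y(\beta)\to0$ and $\psi_y(1/\beta)\to1/p_y$, while $\psi_y(m_y)$ and $\psi_y(2m_y)$ tend to $1/d_y$;*

*(b) the decline probability of stage $y$ tends to $q_y$, and $B\to q_1$;*

*(c) the exit weights $(w_-,w_+)$ tend to $(q_1,p_1)$ for the interval $(\beta,1/\beta)$, and to $(q_1,d_1)$ for the interval $(\beta,2m_1)$.*

*Proof.* Since $\beta^\beta\to1$, (A.2) gives
$$\psi(\beta)\to0,\qquad \psi(x_{new})\to p_1,\qquad \psi(1/\beta)\to1,\qquad \psi(m_y),\ \psi(2m_y)\to p_y/d_y .$$
Thus $\int\psi\,d\pi_y\to p_y$, and normalizing proves (a).

By (2.4), one minus the decline probability of stage $y$ equals
$$\frac1{\psi_y(x_y)}\cdot\frac{\beta+x_y/(1+x_y)}{1+2\beta}.$$
This tends to $p_y$ for both values of $y$.

Finally, (A.2) gives $\varphi_1(\beta)\to1+x_{new}=1/q_1$, while $\varphi_1(1/\beta)$ and $\varphi_1(2m_1)$ tend to 0. Taking $a=\beta$ in the definition of $B$ gives $\liminf B\ge q_1$, and Theorem 2.2(a) gives $\limsup B\le q_1$. This proves (b). Inserting the limits of $\psi_1$ and $\varphi_1$ into (1.4) proves (c). □
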